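# CHI-SQUARE THRESHOLD BOUNDS VIA LACK OF MEMORY

Claude

*Autonomous unpublished manuscript*

We give a short proof of Johnstone's risk bounds for the soft threshold estimate $(W-d-t)_+$ of $\xi$, where $W\sim\chi^2_d(\xi)$. Raising $\xi$ adds exponential jumps to $W$, and their lack of memory gives the slope of the risk at once. The variance, bias and curvature bounds follow with their original constants for all $d\ge1$ and $t\ge0$. The bound on the risk at zero is proved for $d\ge2$. For $d=1$ that bound is false as printed, and we prove a replacement with the best constant independent of $t$.

*AMS subject classifications:* 62F10, 62E15, 60E15.

*Keywords and phrases:* Soft thresholding, non-central chi-square, Poisson mixture, overshoot, oracle inequality.

## 1 Introduction

The purpose of this note is to simplify the proof of Theorem 2.1 of Johnstone (2001a). That theorem bounds the mean squared error of soft thresholding when the target is the squared length of a Gaussian mean. It is the chi-square counterpart of the Gaussian bounds of Donoho and Johnstone (1994), and it is the source of the oracle inequalities in Johnstone's paper. His proof, the only one known to us, works with non-central densities in $d$, $d+2$ and $d+4$ degrees of freedom. It converts derivatives in the parameter into derivatives in the observation, and integrates by parts four times.

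We use instead the fact that an exponential jump which crosses a threshold overshoots it by an amount with the same exponential law. This gives the slope of the risk directly. The curvature is then controlled by comparing two crossing probabilities, and the risk at zero by comparing one more overshoot with an exponential variable. No non-central density appears, and no density is differentiated.

Section 2 states and proves the theorem. Section 3 shows that its bound at zero has to be corrected when $d=1$. Section 4 sets out what is retained from earlier work. The Appendix verifies the textbook facts about $\chi^2_d(\xi)$ that we use.

## 2 The risk of soft thresholding

Let $W\sim\chi^2_d(\xi)$. Its mean is $d+\xi$ and its variance is $\sigma^2(\xi)=2d+4\xi$. The risk of thresholding at $t$ is

$$r(\xi,t)=E[(W-d-t)_+-\xi]^2 .$$

[For the case $t=0$ see Saxena and Alam (1982).] Denote the central $\chi^2_k$ density and upper tail by

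$$f_k(w)=\frac{w^{k/2-1}e^{-w/2}}{2^{k/2}\Gamma(k/2)},\qquad \tilde F_k(w)=\int_w^\infty f_k ,$$

and put $\eta_1=2\tilde F_{d+2}(d+t)$ and $\eta_2=\eta_1+t/d$. Derivatives in $\xi$ are written $D_\xi$, and are one-sided at $\xi=0$.

**Theorem 2.1** *For all $d\ge1$, $\xi\ge0$ and $t\ge0$,*

$$r(\xi,t)\le\sigma^2(\xi)+t^2, \tag{1}$$

$$r(\xi,t)\le r(0,t)+\eta_1+(1+\eta_2)\xi^2, \tag{2}$$

$$r(0,t)\le\begin{cases}8\Big(\dfrac{t+d}{t+2}\Big)^2\tilde F_d(d+t), & d\ge2,\\[2mm] 8\,\tilde F_1(1+t), & d=1,\end{cases} \tag{3}$$

$$D_\xi^2\, r(\xi,t)\le 2(1+t/d). \tag{4}$$

These are inequalities (4)–(7) of Johnstone (2001a), with two differences. His restriction $t\ge2$ is not needed. Also, he asserts the first line of (3) for $d=1$ as well, where Proposition 3.1 shows it to be false.

The proof starts from the Poisson mixture: with $N\sim\text{Poisson}(\xi/2)$, we may take $W$ to be central $\chi^2_{d+2N}$ given $N$. Let $J\sim\chi^2_2$ be independent of $(N,W)$. It is exponential, with $EJ=2$ and $EJ^2=8$. Adding $J$ to $W$ has the effect of replacing $N$ by $N+1$. Hence $W+J\sim\chi^2_{d+2}(\xi)$, and differentiating the Poisson weights gives

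$$D_\xi\, Eh(W)=\tfrac12E[h(W+J)-h(W)] \tag{5}$$

for measurable $h$ of at most quadratic growth (see the Appendix).

**Proof** Put $a=d+t$ and $\pi(\xi)=P(W+J>a)$. Write $r(\xi)$ for $r(\xi,t)$ and use primes for $D_\xi$. Let $X=(W-a)_+-\xi$ be the estimation error. Since $\xi\ge0$, we have $|X|\le|W-a-\xi|$, which gives (1).

*Slope.* Adding $J$ to the observation raises the estimate by

$$\Delta=(W+J-a)_+-(W-a)_+ .$$

Let $p=P(W+J>a\mid W)$. Given $W$, the increment $\Delta$ is zero with probability $1-p$ and otherwise has the law of $J$. Indeed $\Delta=J$ if $W>a$, and if $W\le a$ this is the lack of memory of $J$. Thus $E(\Delta\mid W)=2p$ and $E(\Delta^2\mid W)=8p$.

Now differentiate $r=EX^2$, using (5) for the law of $W$. The explicit $\xi$ in $X$ contributes $-2EX$, and so

$$r'=\tfrac12E[(X+\Delta)^2-X^2]-2EX=E[4p-2X(1-p)].$$

If $p<1$, then $W<a$ and so $X=-\xi$. Since $Ep=\pi$, we obtain

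$$r'=4\pi+2\xi(1-\pi). \tag{6}$$

*Curvature.* The chance that adding $J$ carries a central $\chi^2_k$ variable across $a$ is

$$q_k=\int_0^a f_k(w)\,e^{-(a-w)/2}\,dw=\frac{e^{-a/2}(a/2)^{k/2}}{\Gamma(k/2+1)},$$

so that $q_{k+2}=a\,q_k/(k+2)$. Apply (5), with $d+2$ in place of $d$, to the indicator of $(a,\infty)$, and condition on $N$. Because $Eq_{d+2N}=P(W\le a<W+J)\le\pi$, this gives

$$0\le 2\pi'=Eq_{d+2N+2}\le\frac a{d+2}\,Eq_{d+2N}\le\frac ad\,\pi . \tag{7}$$

Differentiating (6) now yields (4):

$$r''=2(1-\pi)+(4-2\xi)\pi'\le2(1-\pi)+\frac{2a}d\,\pi\le\frac{2a}d .$$

By (6), $r'(0)=4\pi(0)=2\eta_1$. Taylor's theorem therefore gives $r(\xi)\le r(0)+2\eta_1\xi+(1+t/d)\xi^2$, and (2) follows from $2\xi\le1+\xi^2$.

*Risk at zero.* For $w\ge a$ and $x>0$,

$$\frac{f_d(w+x)}{f_d(w)}=\Big(1+\frac xw\Big)^{d/2-1}e^{-x/2}\le e^{-x/m}. \tag{8}$$

Here $m=2$ serves if $d=1$. If $d\ge2$, we use $1+x/w\le e^{x/a}$ and take $m=2a/(t+2)$. Multiplying (8) by $f_d(w)$ and integrating over $w\ge a$ gives $\tilde F_d(a+x)\le e^{-x/m}\tilde F_d(a)$. Hence

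$$r(0)=\int_0^\infty2x\,\tilde F_d(a+x)\,dx\le2m^2\tilde F_d(a), \tag{9}$$

which is (3). ∎

**Remark.** For soft thresholding of a Gaussian mean $\theta$, the slope of the risk is $2\theta$ times the probability of estimating zero. Formula (6) has a term of the same form, together with a term $4\pi$ that comes from the second moment of the jump. On the scale $\theta=\xi/\sqrt{2d}$, with the risk divided by $2d$, this extra term is at most $\sqrt{8/d}$.

## 3 A lower bound for one degree of freedom

When $d=2$ there is equality in (8), and hence in (3). For $d=1$ the same comparison runs in the opposite direction.

**Proposition 3.1** *If $d=1$, then for every $t\ge0$,*

$$r(0,t)>8\Big(\frac{t+1}{t+2}\Big)^2\tilde F_1(1+t). \tag{10}$$

*Consequently the constant $8$ in the second line of (3) cannot be lowered uniformly in $t$.*

**Proof** For $w\ge a=1+t$ and $x>0$ we have $(1+x/w)^{-1/2}>e^{-x/(2a)}$. So with $m=2a/(t+2)$, the inequalities in (8) and (9) are strictly reversed. This is (10). Letting $t\to\infty$ gives the last assertion. ∎

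As a check, the exact formula (9) of Johnstone (2001a) gives $r(0,2)=6\tilde F_1(3)$ when $d=1$, while his printed bound is $4.5\,\tilde F_1(3)$. The slip arises because his tail inequality (45) is applied with $d-2$ in place of $d$, which requires $d\ge2$. The oracle inequalities of his Corollary 2.1 assume $d\ge3$ and are unaffected. They follow from Theorem 2.1 as in his paper, and we do not repeat that deduction.

## 4 Remarks on earlier work

The plan of bounding the curvature and then applying Taylor's theorem is Johnstone's, as is the one-line proof of (1). Our (5) is an integrated form of the first half of his identity (49). Our (6) is his formula (10), and the ratio $q_{k+2}/q_k$ plays the part of his (53). All of these have been derived afresh here.

The simplification lies in what is no longer needed. The second half of his (49) trades $D_\xi$ for a derivative in $w$, and it drives the calculation of both derivatives of the risk. That identity and the computation (50)–(52) built on it are replaced by the two conditional moments of $\Delta$. The passage from a density to a tail probability in the curvature bound becomes an inclusion of events. The hazard rate inequality and its two applications are replaced by (8), which also shows why $d=1$ is exceptional.

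The tools themselves are classical. The view of non-centrality as a compound Poisson sum of exponentials appears in Siegel (1979). Lack of memory of the overshoot is a standard device for random walks (Feller, 1971), and (8) is the usual exponential comparison for a log-concave density (Barlow and Proschan, 1975).

Related risk calculations include Johnstone (2001b) for weighted sums of squares and Cai and Low (2006, Lemma 1) for a centered threshold rule with $d=1$. Unbiased risk estimates are given by Luisier, Blu and Wolfe (2011) for non-central chi-square data. Averkamp and Houdré (2004) obtain them for infinitely divisible location families, where difference operators also take the place of derivatives.

## 5 Appendix

### 5.1 The Poisson mixture

Let $W=|Y|^2$, where $Y\sim N_d(\theta,I)$ and $|\theta|^2=\xi$. For $s\ge0$, Gaussian integration gives

$$Ee^{-sW}=(1+2s)^{-d/2}\exp\Big\{-\frac{\xi s}{1+2s}\Big\}=E(1+2s)^{-(d+2N)/2}.$$

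The right side is the Laplace transform of the mixture $\chi^2_{d+2N}$. Conditioning on $N$ gives $EW=d+\xi$ and $\operatorname{Var}W=E(2d+4N)+4\operatorname{Var}N=2d+4\xi$.

### 5.2 The differentiation rule

If $|h(w)|\le C(1+w^2)$, then $c_n=Eh(\chi^2_{d+2n})$ is $O(n^2)$. The series

$$Eh(W)=e^{-\xi/2}\sum_{n\ge0}c_n\frac{(\xi/2)^n}{n!}$$

is therefore entire in $\xi$. Termwise differentiation gives $\tfrac12E(c_{N+1}-c_N)$, which is (5). In particular $\pi$ is smooth. So is $r=E(W-a)_+^2-2\xi E(W-a)_++\xi^2$, and the differentiation leading to (6) is the product rule applied to this expression.

## REFERENCES

Averkamp, R. and Houdré, C. (2004), 'Stein estimation for infinitely divisible laws', arXiv:math/0412345.

Barlow, R. E. and Proschan, F. (1975), *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston.

Cai, T. T. and Low, M. G. (2006), 'Optimal adaptive estimation of a quadratic functional', *Annals of Statistics* **34**, 2298–2325.

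Donoho, D. L. and Johnstone, I. M. (1994), 'Ideal spatial adaptation by wavelet shrinkage', *Biometrika* **81**, 425–455.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications, Volume II*, second edition, Wiley.

Johnstone, I. M. (2001a), 'Chi-square oracle inequalities', in *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series **36**, 399–418.

Johnstone, I. M. (2001b), 'Thresholding for weighted $\chi^2$', *Statistica Sinica* **11**, 691–704.

Luisier, F., Blu, T. and Wolfe, P. J. (2011), 'A CURE for noisy magnetic resonance images: chi-square unbiased risk estimation', arXiv:1106.2848.

Saxena, K. M. L. and Alam, K. (1982), 'Estimation of the non-centrality parameter of a chi squared distribution', *Annals of Statistics* **10**, 1012–1016.

Siegel, A. F. (1979), 'The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity', *Biometrika* **66**, 381–386.
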